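# Sharp constants for detecting sparse signals from Fourier samples in Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis showed that a $K$-sparse signal in $\mathbb C^N$ of squared norm $N/K$ can be distinguished from zero with $O(K)$ Fourier samples, provided the noise has size $O(1/K)$. We study how far this can be improved for complex Gaussian noise of known variance $\sigma^2$, drawn afresh at every query. Fix error probabilities $p,q>0$ with $p+q<1$, and put $\Lambda=\log((1-p)/q)$. As $K\to\infty$, uniformly in $N\ge K$, the optimal number of queries is

- $(1+o(1))\frac{\Lambda}{e}\sigma^2K\log K$ for adaptive detectors, if $\sigma^2\log K\to\infty$;
- $(1+o(1))\frac{\Lambda}{2}\sigma^2K\log^2K$ for nonadaptive detectors, if $\sigma\log K\to\infty$.

The largest $\sigma$ that $O(K)$ queries can tolerate has order $K^{-1/4}$ for independent uniform queries, $1/\log K$ for nonadaptive queries, and $1/\sqrt{\log K}$ for adaptive queries. At Lewis's noise level, the optimal number of queries has order $K$ if $K$ divides $N$, but order $K/\log K$ if $N>K^{3K}$ is prime.

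# I. Introduction

## 1.1 Detecting a sparse signal

Deciding whether a signal is present should be cheaper than reconstructing it. Let $F$ be the unitary Fourier transform on $\mathbb Z_N$, and let $K\le N$. Following Section 3.2 of [11], consider the hypotheses
$$H_0: x=0,\qquad\qquad H_1: \|x\|_2^2=\frac NK,\quad \|x\|_0\le K.$$
A query at $n\in\mathbb Z_N$ returns $(Fx)[n]+\epsilon$, where the noise terms of different queries are iid.

Theorem 11 in [11], which also appears in [1], solves this problem with the mixed-norm uncertainty principle. It shows that summing the moduli of $O(K)$ responses at random indices suffices, provided $\mathbb E|\epsilon|\le 1/(8K)$ and $|\epsilon|$ has bounded coefficient of variation. Lewis suspects that the number of queries cannot be reduced substantially, and argues that this detector cannot withstand more noise. We examine both points for arbitrary detectors that query the Fourier transform.

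Except in Section 2.4, the noise is $\epsilon=\sigma\xi$, where $\xi$ has density $e^{-|z|^2}/\pi$ on $\mathbb C$. Thus $\mathbb E|\epsilon|=\sigma\sqrt\pi/2$. We fix $p,q>0$ with $p+q<1$ and write
$$\Lambda:=\log\frac{1-p}{q}.$$

**Definition 1 (Detector).** A detector with budget $M$ is a randomized procedure that knows $N$, $K$ and $\sigma$, makes at most $M$ queries (repeats are allowed), and then accepts or rejects $H_0$. It is *valid* if it rejects $x=0$ with probability at most $p$ and accepts each $x$ in $H_1$ with probability at most $q$. We denote the smallest budget of a valid detector by

- $M_{\rm ad}$, if queries may depend on earlier responses;
- $M_{\rm na}$, if all queries are chosen, possibly at random, before any response is seen;
- $M_{\rm un}$, if the queries are independent and uniform, as in [11].

## 1.2 Main results

**Theorem 1.** For every $\delta>0$ there exists $C$ such that, for all sufficiently large $K$, all $N\ge K$ and all $\sigma>0$,
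$$(1-\delta)\frac\Lambda e\,\sigma^2K\log K\ \le\ M_{\rm ad}\ \le\ (1+\delta)\frac\Lambda e\,\sigma^2K\log K+CK,$$
$$(1-\delta)\frac\Lambda 2\,\sigma^2K\log^2 K\ \le\ M_{\rm na}\ \le\ (1+\delta)\frac\Lambda 2\,\sigma^2K\log^2 K+CK.$$

In particular, for fixed $\sigma$, adaptivity saves a factor of $(e/2+o(1))\log K$. The lower bounds use signals supported in one fixed set of at most $K$ points, so knowing this set would not change the leading terms. The order $O(K+\sigma^2K\log K)$ is attained adaptively for every centered noise distribution of variance at most $\sigma^2$ (Theorem 6).

Our second result identifies how much noise $O(K)$ queries can tolerate.

**Theorem 2.** Along any sequence of parameters with $K\to\infty$ and $N\ge K$,

(a) $M_{\rm un}=O(K)$ if and only if $\sigma=O(K^{-1/4})$;

(b) $M_{\rm na}=O(K)$ if and only if $\sigma=O(1/\log K)$;

(c) $M_{\rm ad}=O(K)$ if and only if $\sigma=O(1/\sqrt{\log K})$.

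The arithmetic of $N$ plays no role in these theorems. It does matter at the noise level of [11].

**Theorem 3.**

(a) If $K$ divides $N$, then $M_{\rm ad}\ge(1-p-q)K$ for every $\sigma$.

(b) Fix $D>0$. If $N\ge K$ and $\sigma\ge K^{-D}$, then $M_{\rm ad}=\Omega(K/\log K)$.

(c) If $N>K^{3K}$ is prime and $\sigma\le1/K$, then $M_{\rm un}=O(K/\log K)$.

Hence, for Fourier queries at that noise level, Lewis's suspicion is correct up to a factor of $\log K$, and this factor can really be saved.

## 1.3 Earlier work

The best previous guarantee that we know for this problem is that of [1, 11]. Sparse Fourier transform algorithms [6, 7] recover the signal, but their guarantees are informative only when the signal energy is at least comparable to the noise energy. Here that means $\sigma=O(K^{-1/2})$. Related Fourier testing problems, with other hypotheses or sampling models, are studied in [4, 15].

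When $N=K$, the problem is to detect an arbitrary unit vector by sampling its coordinates. The closest work in that setting is Castro's [5], which treats vectors with a prescribed number of nonzero entries of a given magnitude. In our normalization, the adaptive cost there has order $\sigma^2K$. Our logarithms arise because the energy may sit at any magnitude.

Spreading effort over all magnitudes is Levin's work investment idea [10], refined in [2] and used in the search for rare alternatives [9]. Sections 2.2 and 2.4 follow this idea. The main contributions here are the matching lower bounds and the exact constants.

We also use several classical tools: mixture lower bounds [8], the Ornstein–Uhlenbeck treatment of square-root boundaries [3], mixtures of likelihood ratios for Brownian motion [14], and flat window functions [6]. Theorem 3(c) is an application of an inequality of Nazarov [12].

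## 1.4 Outline

Chapter II constructs the detectors, and Chapter III shows that their constants are optimal. Together these prove Theorem 1. Chapter IV proves Theorems 2 and 3, and Chapter V lists open questions.

# II. Detectors

This chapter proves the upper bounds in Theorem 1. We start with some notation, then treat nonadaptive and adaptive queries in turn, and finish with non-Gaussian noise.

## 2.1 Background

Logarithms are natural. Asymptotic notation refers to $K\to\infty$ and is uniform in $N$, $\sigma$ and $x$. Constants may depend on $p$, $q$ and other fixed parameters.

Write $f:=Fx$. If $x$ satisfies $H_1$ and $n$ is uniform in $\mathbb Z_N$, then Plancherel's theorem and Cauchy–Schwarz give
$$\mathbb E|f[n]|^2=\frac1K,\qquad \|f\|_\infty\le\frac{\|x\|_1}{\sqrt N}\le1.\tag{1}$$

We write $B_t$ for complex Brownian motion with $\mathbb E|B_t|^2=t$. Suppose $m$ independent observations of $v+\xi$ have sum $w$, where $|v|^2=\theta$ and $v$ has uniformly random phase. Their likelihood ratio against $v=0$ is
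$$L_\theta(m,w):=\mathbb E_v\, e^{2\operatorname{Re}(\bar vw)-\theta m}=e^{-\theta m}\sum_{k\ge0}\frac{(\theta|w|^2)^k}{(k!)^2}.\tag{2}$$
These two expressions show that, for $m>0$,
$$e^{-\theta m}\le L_\theta(m,w)\le\min\big\{e^{\theta(|w|^2-m)},\,e^{|w|^2/m}\big\}.\tag{3}$$
They also give $|\nabla_wL_\theta|\le2\sqrt\theta\,L_\theta$ and the martingale identity $\mathbb E L_\theta(m+1,w+\xi)=L_\theta(m,w)$.

Next, run a detector with budget $M$ on two arbitrary mean functions $f$ and $g$. The chain rule bounds the relative entropy of the two transcripts by $M\|f-g\|_\infty^2/\sigma^2$. By Pinsker's inequality,
$$\big|\Pr\nolimits_f(\text{accept})-\Pr\nolimits_g(\text{accept})\big|\le\frac{\sqrt M\,\|f-g\|_\infty}{\sigma}.\tag{4}$$

Finally, one may trade one kind of error for the other.

**Lemma 1.** Suppose a detector has false positive probability $o(1)$ and false negative probability at most $e^{-\lambda}+o(1)$, for a constant $\lambda>\Lambda$. For large $K$, it can be made valid without further queries.

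*Proof.* Pick $p'\in(0,p)$ with $(1-p')e^{-\lambda}<q$. Reject outright with probability $p'$, and otherwise run the detector. ∎

## 2.2 A nonadaptive detector

Here we query a few indices many times and many indices a few times.

**Definition 2 (Nonadaptive detector).** Fix $\delta>0$, and put $\lambda:=\Lambda+2\delta$ and $P:=\lceil\lambda K\rceil$. For $i=1,\dots,P$, independently draw $n_i$ uniformly from $\mathbb Z_N$ and $s_i$ uniformly from $[i-1+\delta,\,i+\delta]$. Set
$$\ell_i:=\log i+\sqrt{\log K},\qquad m_i:=\Big\lceil\frac{(1+2\delta)\lambda\sigma^2K\ell_i}{s_i}\Big\rceil.$$
Let $Y_i$ be the sum of $m_i$ responses at $n_i$. Reject $H_0$ if $|Y_i|^2>(1+\delta)\ell_i\sigma^2m_i$ for some $i$.

**Theorem 4.** $M_{\rm na}\le(\Lambda+o(1))\big(K+\tfrac12\sigma^2K\log^2K\big)$.

*Proof.* Since $\Pr(|\xi|^2>r)=e^{-r}$, the false positive probability is at most $\sum_ie^{-(1+\delta)\ell_i}=o(1)$.

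Under $H_1$, call $i$ *good* if $s_i\le\lambda K|f[n_i]|^2$. In that case $m_i|f[n_i]|^2/\sigma^2\ge(1+2\delta)\ell_i$. So the $i$th test rejects unless a standard complex Gaussian has modulus at least $(\sqrt{1+2\delta}-\sqrt{1+\delta})\sqrt{\ell_i}$. This has probability $o(1)$, uniformly in $i$.

By (1), $\lambda K|f[n]|^2\le P$ for all $n$, and so
$$\sum_{i=1}^P\Pr(i\text{ is good})=\mathbb E\big(\lambda K|f[n]|^2-\delta\big)_+\ge\lambda-\delta.$$
The $P$ tests are independent. The false negative probability is therefore at most $e^{-(\lambda-\delta)}+o(1)$, and Lemma 1 applies.

The number of queries is at most
$$P+(1+2\delta)\lambda\sigma^2K\sum_{i=1}^P\frac{\ell_i}{i-1+\delta}=P+(1+2\delta)\lambda\sigma^2K\Big(\frac12+o(1)\Big)\log^2K.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

## 2.3 An adaptive detector

An adaptive detector can abandon an index as soon as it looks like noise. Ours keeps an index for as long as the squared modulus of the running sum exceeds its expected value under $H_0$.

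**Theorem 5.** For every $\delta>0$ there exists $C$ such that $M_{\rm ad}\le(1+\delta)\frac\Lambda e\sigma^2K\log K+CK$ for all sufficiently large $K$.

The analysis rests on the following estimates.

**Lemma 2.** Under $\Pr_v$, let $W_t=vt+B_t$ and $\tau:=\inf\{t\ge1:|W_t|^2\le t\}$. Then

(a) $\Pr_0(\tau>T)\sim 1/(2eT)$ as $T\to\infty$;

(b) $\Pr_v(\tau=\infty)\sim|v|^2/2$ as $v\to0$;

(c) $\mathbb E_v[\tau;\tau\le T]\le\mathbb E_0[\tau;\tau\le T]$ for all $v$ and $T$.

*Proof.* The process $e^{-s/2}B_{e^s}$ is an Ornstein–Uhlenbeck process, reversible with respect to the law $\gamma$ of $\xi$. Kill it on the closed unit disk, and let $Q_s$ be the resulting semigroup on $L^2(\{|z|>1\},\gamma)$. This semigroup is self-adjoint. Its kernel is strictly positive because the domain is connected.

Put $\psi(z):=|z|^2-1>0$. Optional stopping for the martingale $|B_t|^2-t$ gives $Q_s\psi=e^{-s}\psi$. The Schur test then gives $\|Q_s\|=e^{-s}$. By the Perron–Frobenius theorem [13, Theorem XIII.43], this top eigenvalue is simple. The spectral theorem now shows that $e^sQ_s$ converges strongly to the orthogonal projection onto the span of $\psi$. Since $\langle\psi,1\rangle=1/e$ and $\|\psi\|^2=2/e$,
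$$\lim_{s\to\infty}e^s\langle g,Q_s1\rangle=\tfrac12\langle g,\psi\rangle\qquad\text{for every }g\in L^2.\tag{5}$$
Taking $g=1$ and $s=\log T$ proves (a).

For (b), recall that $sB_{1/s}$ is again a Brownian motion. Substituting $s=1/t$, and then rotating and rescaling, we obtain
$$\Pr\nolimits_v(\tau=\infty)=\Pr\big(|v+B_s|^2>s\ \ \forall s\le1\big)=\Pr\big(|1+B_s|^2>s\ \ \forall s\le|v|^{-2}\big).$$
Let $g$ be the density, with respect to $\gamma$, of $1+B_1$ on the event that $|1+B_s|^2>s$ for all $s\le1$. Then $g(z)\le e^{2\operatorname{Re}z-1}$, so $g\in L^2$. Optional stopping gives $\langle g,\psi\rangle=1$. For $|v|\le 1$, the last probability equals $\langle g,Q_s1\rangle$ with $e^s=|v|^{-2}$, so (5) proves (b).

For (c), the law of $\tau$ depends only on $|v|$, so we may average over the phase of $v$. By the Cameron–Martin formula,
$$\mathbb E_v[\tau;\tau\le T]=\mathbb E_0\big[\tau\,L_{|v|^2}(\tau,W_\tau);\,\tau\le T\big].$$
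Since $|W_\tau|^2\le\tau$, the likelihood ratio is at most $1$ by (3). ∎

*Proof of Theorem 5.* Fix $\delta\in(0,1/2)$. By Lemma 2(b), there exists $\eta>0$ such that $\Pr_v(\tau=\infty)\ge(1-\delta)|v|^2/2$ whenever $|v|^2\le\eta$. Put
$$\lambda:=\frac{\Lambda}{1-2\delta},\qquad P:=\Big\lceil\frac{2\lambda K}\eta\Big\rceil,\qquad T:=K\sqrt{\log K}.$$

The detector performs up to $P$ independent trials. In each trial it draws $n$ uniformly and queries it repeatedly. It joins the partial sums of the responses by independent Brownian bridges, which it generates itself. This produces a process with the law of $Y_t=f[n]t+\sigma B_t$, and observing it up to time $t$ costs $\lceil t\rceil$ queries. The rescaled process
$$W_t:=\frac{Y_{\eta\sigma^2t}}{\sqrt\eta\,\sigma^2}$$
has law $\Pr_v$ with $v=\sqrt\eta f[n]$. The trial runs until time $\min\{\tau,T\}$. If $\tau>T$, the detector stops and rejects. If this never happens, it accepts.

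By Lemma 2(a), the false positive probability is $O(P/T)=o(1)$. Under $H_1$, (1) gives $|v|^2\le\eta$, and each trial rejects with probability at least $(1-\delta)\eta/(2K)$. The false negative probability is thus at most $e^{-(1-\delta)\lambda}$, where $(1-\delta)\lambda>\Lambda$.

It remains to count queries. Let $X:=\tau\mathbf 1_{\{\tau\le T\}}$. Under either hypothesis, Lemma 2(a) and (c) give
$$\mathbb EX\le\mu:=\mathbb E_0\min\{\tau,T\}=(1+o(1))\frac{\log K}{2e},\qquad \mathbb EX^2\le T\mu.$$
Since $T=o(P\mu)$, Chebyshev's inequality shows that $P$ independent copies of $X$ sum to at most $(1+\delta)P\mu$ with probability $1-o(1)$. At most one trial has $\tau>T$. Hence, with probability $1-o(1)$, the number of queries is at most
$$P+\eta\sigma^2\big((1+\delta)P\mu+T\big)=P+(1+\delta+o(1))\frac\lambda e\sigma^2K\log K.$$
Stopping the detector at this budget changes its error probabilities by $o(1)$. Apply Lemma 1 and rename $\delta$. ∎

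## 2.4 Non-Gaussian noise

If we give up the exact constant, then two moments of the noise suffice.

**Theorem 6.** For large $K$, there is an adaptive detector with budget $O(K+\sigma^2K\log K)$ that is valid for every iid noise with $\mathbb E\epsilon=0$ and $\mathbb E|\epsilon|^2\le\sigma^2$.

*Proof.* Fix $\lambda$ with $e^{-2(\lambda-1)/3}\le q/2$. For $i=1,\dots,\lceil\lambda K\rceil$, put $h_i:=\sqrt{i/(\lambda K)}$, draw $n_i$ uniformly, and query it in blocks of size $k_i:=\lceil64\sigma^2/h_i^2\rceil$. By Chebyshev's inequality, a block average is within $h_i/4$ of $f[n_i]$ with probability at least $3/4$.

Start a counter at $1$. Raise it by one when a block average has modulus greater than $h_i/2$, and lower it by one otherwise. Move to the next $i$ when it reaches $0$. Reject if it stays positive for $b:=\lceil14\log K\rceil$ blocks. Standard estimates for biased random walks give the following.

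- If $|f[n_i]|\le h_i/4$, the trial uses at most $2$ blocks on average, and rejects with probability at most $(\sqrt3/2)^b\le K^{-2}$.
- If $|f[n_i]|\ge h_i$, the trial rejects with probability at least $2/3$.

The false positive probability is therefore $o(1)$. Under $H_1$, (1) gives
$$\sum_i\Pr(|f[n_i]|\ge h_i)\ge\lambda-1,\qquad \sum_i\Pr(|f[n_i]|>h_i/4)\le16\lambda.$$
So the false negative probability is at most $q/2$. Under either hypothesis, the expected number of queries is at most $2\sum_ik_i+16\lambda bk_1=O(K+\sigma^2K\log K)$. By Markov's inequality, stopping at a large constant multiple of this bound gives a valid detector. ∎

# III. Limitations of the detection problem

This chapter proves the lower bounds in Theorem 1. We first replace the signal by a random vector whose nonzero entries share an unknown magnitude. We then show that a detector with too small a budget cannot cover all magnitudes.

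## 3.1 Reduction to a vector with independent entries

Throughout this chapter, we consider a sequence of valid detectors with $K\to\infty$ and budget $M=O(\sigma^2K\log^2K)$. Put
$$J:=\Big\lfloor\frac K{\log^2K}\Big\rfloor,\qquad a_0:=e^{\sqrt{\log K}},\qquad a_1:=\frac J{a_0}.$$

**Definition 3.** A *tester* for $v\in\mathbb C^J$ makes $M$ queries, where a query at $j$ returns $v_j+\xi$, and then accepts or rejects. Given $R>0$ and $a\ge1$, let $\Pi_a$ be the following law of $v$. The entries are independent, each is nonzero with probability $1/a$, and a nonzero entry has squared modulus $a/R$ and uniform phase.

**Lemma 3.** For some $R=(1+o(1))\sigma^2K$, there is a tester that accepts $v=0$ with probability at least $1-p$, and accepts $v\sim\Pi_a$ with probability at most $q+o(1)$, uniformly over $a\in[a_0,a_1]$. If the detector is nonadaptive, then so is the tester.

*Proof.* Apply Lemma 6 (Appendix A) with $D=2$. It gives disjointly supported functions $b_1,\dots,b_J:\mathbb Z_N\to[0,1]$ with $\|b_j\|_2^2=\beta N/J$ and $\beta=1-o(1)$. Put
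$$\eta:=\log^{-3}K,\qquad R:=\frac{\beta\sigma^2K}{1-2\eta}.$$

The tester simulates the detector. When the detector queries $n\in\operatorname{supp}b_j$, the tester obtains $y=v_j+\xi$ and returns
$$\sigma\Big(b_j[n]\,y+\sqrt{1-b_j[n]^2}\;\xi'\Big),$$
where $\xi'$ is a fresh copy of $\xi$. At any other $n$, it returns $\sigma\xi'$. Unused queries are made anyway and ignored. The detector thus sees exactly the mean function $g:=\sigma\sum_jv_jb_j$, which settles the case $v=0$.

For $v\sim\Pi_a$, we have $\sigma\|v\|_\infty\le1$ and
$$\frac KN\|g\|_2^2=(1-2\eta)\,\frac aJ\|v\|_0.$$
The factor $\frac aJ\|v\|_0$ has mean $1$ and variance at most $1/a_0=o(\eta^2)$. So $\frac KN\|g\|_2^2\in[1-3\eta,1-\eta]$ with probability $1-o(1)$.

On this event, Lemma 6 gives a signal $x$ with $\|Fx-g\|_\infty\le K^{-2}$, supported in a fixed set of at most $K$ points that contains $0$. Then $\frac KN\|Fx\|_2^2\in[1-4\eta,1]$.

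Now add to $Fx$ a constant $c$ with $\operatorname{Re}(\bar c\sum_n(Fx)[n])=0$. This changes only $x[0]$, and it raises $\frac1N\|Fx\|_2^2$ by $|c|^2$. For a suitable $c$ with $|c|^2\le4\eta/K$, the new signal satisfies $H_1$ exactly. Its Fourier transform is within $O(\sqrt{\eta/K})$ of $g$ at every point. By (4), the detector accepts $g$ with probability at most $q+O(\log^{-1/2}K)$. ∎

For the rest of the chapter, probabilities are taken under $v=0$. Let $m_j$ be the number of queries at $j$, and let $w_j$ be the sum of their responses. The likelihood ratio of the transcript under $\Pi_a$ is
$$\mathcal L_a=\prod_{j=1}^J\Big(1+\frac{L_{a/R}(m_j,w_j)-1}{a}\Big).$$

**Lemma 4.** Let $\nu=\nu_K$ be a probability measure on $[a_0,a_1]$ and let $\lambda$ be a constant. If $\int\log\mathcal L_a\,d\nu(a)\ge-\lambda$ with probability $1-o(1)$, then $\lambda\ge\Lambda$.

*Proof.* Lemma 3 and Jensen's inequality give
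$$q+o(1)\ge\mathbb E\Big[\mathbf 1_{\rm accept}\int\mathcal L_a\,d\nu(a)\Big]\ge(1-p-o(1))\,e^{-\lambda}.\qquad∎$$

We write $o_{\Pr}(1)$ for a quantity that tends to zero in probability.

## 3.2 Limitations of nonadaptive detectors

At scale $a$, an entry reveals almost nothing unless it is queried about $R(\log a)/a$ times. A nonadaptive tester must commit these queries in advance.

**Theorem 7.** $M_{\rm na}\ge(1-o(1))\frac\Lambda2\sigma^2K\log^2K$.

*Proof.* Otherwise, along some sequence, $M\le\frac{\lambda_0}2R\log^2K$ for a constant $\lambda_0<\Lambda$. Condition on the numbers $m_j$, so that the $w_j$ are independent Gaussians. Fix $\delta\in(0,1)$. Given $a$, put $u_j:=am_j/R$. Call $j$ *light* if $u_j\le(1-\delta)\log a$, and *heavy* otherwise.

We first show that the light entries are negligible. Write $L_j:=L_{a/R}(m_j,w_j)$ and $y_j:=(L_j-1)/a$. Then $\mathbb Ey_j=0$ and $y_j\ge-1/2$. For $y\ge-1/2$ and $1\le b\le2$,
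$$y-\log(1+y)\le\min\{y^2,|y|\}\le|y|^b.$$
Also, Jensen's inequality in (2) gives $\mathbb EL_j^b\le e^{b(b-1)u_j}$. If $u_j\le1$, we take $b=2$ and get
$$-\mathbb E\log(1+y_j)\le\frac{e^{2u_j}-1}{a^2}\le\frac{7u_j}{a^2}.$$
If $j$ is light and $u_j>1$, we take $b=1+\delta$ and get
$$-\mathbb E\log(1+y_j)\le\frac{1+e^{\delta(1+\delta)u_j}}{a^{1+\delta}}\le\frac{2u_j}{a^{1+\delta^3}}.$$

Let $\mathcal L_a'$ be the product of the light factors. Since $\sum_ju_j/a=M/R$,
$$-\mathbb E\log\mathcal L_a'\le7a_0^{-\delta^3}\frac MR=o(1).$$
The left side is a relative entropy, so Pinsker's inequality gives $\mathbb E(\log\mathcal L_a')_+\le\mathbb E(\mathcal L_a'-1)_+=o(1)$. Therefore $\mathbb E|\log\mathcal L_a'|=o(1)$, uniformly in $a$ and in the $m_j$.

Each heavy factor has logarithm at least $\log(1-1/a)=-(1+o(1))/a$. Choose
$$d\nu(a):=\frac{\log a}{\ell a}\,da,\qquad \ell:=\frac{\log^2a_1-\log^2a_0}2=\Big(\frac12+o(1)\Big)\log^2K.$$
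Entry $j$ is heavy exactly when $s:=(\log a)/a$ is less than $m_j/((1-\delta)R)$. Since $|ds|=(1-o(1))a^{-2}\log a\,da$,
$$\int\frac{\mathbf 1_{\{j\text{ heavy}\}}}a\,d\nu(a)\le(1+o(1))\frac{m_j}{(1-\delta)R\ell}.$$
Summing over $j$ gives
$$\int\log\mathcal L_a\,d\nu(a)\ge-\frac{\lambda_0}{1-\delta}-o_{\Pr}(1).$$
For small $\delta$, this contradicts Lemma 4. ∎

## 3.3 Limitations of adaptive detectors

We now show that the detector of Section 2.3 has the best possible constant.

**Theorem 8.** $M_{\rm ad}\ge(1-o(1))\frac\Lambda e\sigma^2K\log K$.

The key is an optimal stopping inequality for a single entry. It bounds, over all magnitudes at once, the rate at which a stopping rule can produce large likelihood ratios.

**Lemma 5.** For every $c>e$ there exists $A\ge e$ with the following property. If $S_m$ is the sum of $m$ independent copies of $\xi$ and $\tau$ is a bounded stopping time, then
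$$\mathbb E\int_0^\infty\big(L_\theta(\tau,S_\tau)-A\big)_+\frac{d\theta}{\theta^2}\le c\,\mathbb E\tau.$$

*Proof.* Pick $\delta>0$ with $(1+\delta)e^{1+\delta}\le c$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[1+\delta,\infty)$. Define
$$\phi''(r):=\chi(r)\frac{e^r}{r^2},\qquad\phi(0)=\phi'(0)=0,\qquad U(t,w):=t\,\phi\Big(\frac{|w|^2}t\Big),$$
with $U(0,0):=0$.

We first bound the drift of $U$. The generator of $B_t$ is $\frac14\Delta$. With $r=|w|^2/t$,
$$\Big(\partial_t+\frac14\Delta\Big)U=r\phi''(r)+(1-r)\phi'(r)+\phi(r).$$
The right side vanishes for $r\le1$, and its derivative in $r$ is
$$r\phi'''(r)+(2-r)\phi''(r)=\chi'(r)\frac{e^r}r.\tag{6}$$
It is therefore at most $e^{1+\delta}$. Since $U\ge0$, Itô's formula with localization and Fatou's lemma gives
$$\mathbb EU(m+1,w+\xi)\le U(m,w)+e^{1+\delta}\qquad(m\ge1).$$
The same holds at $(m,w)=(0,0)$, because
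$$\mathbb EU(1,\xi)=\int_0^\infty e^{-r}\phi(r)\,dr=\int_0^\infty e^{-r}\phi''(r)\,dr\le1.$$
Consequently,
$$\mathbb EU(\tau,S_\tau)\le e^{1+\delta}\,\mathbb E\tau.\tag{7}$$

It now suffices to show that, for large $A$,
$$\int_0^\infty\big(L_\theta(m,w)-A\big)_+\frac{d\theta}{\theta^2}\le(1+\delta)U(m,w).\tag{8}$$
Both sides vanish at $(0,0)$. For $m\ge1$, put $r=|w|^2/m$ and substitute $u=\theta m$. By (3), the integrand vanishes unless $r>\log A$ and $u>1/r$. By (2), the left side of (8) is then at most $m$ times
$$\int_{1/r}^\infty e^{-u}(1+ru)\frac{du}{u^2}+\sum_{k\ge2}\frac{r^k}{(k!)^2}\int_0^\infty e^{-u}u^{k-2}\,du\ \le\ 2r^2+\sum_{k\ge2}\frac{(k-2)!}{(k!)^2}r^k=:h(r).$$
We have $h''(r)=4+(e^r-1-r)/r^2$, so $h(r)/\phi(r)\to1$ as $r\to\infty$ by l'Hôpital's rule. Choose $A$ so large that $h\le(1+\delta)\phi$ on $(\log A,\infty)$. This proves (8), and (7) finishes the proof. ∎

Equation (6) explains the constant. Placing the jump of $\chi$ at $r$ gives drift $e^r/r$, which is smallest at $r=1$. This is exactly the stopping boundary of Section 2.3.

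*Proof of Theorem 8.* Otherwise, along some sequence, $M\le\frac{\lambda_0}eR\log K$ for a constant $\lambda_0<\Lambda$. Choose $c>e$ with $c\lambda_0/e<\Lambda$, and take $A$ from Lemma 5. Put
$$\ell:=\log\frac{a_1}{a_0}=(1+o(1))\log K,\qquad d\nu(a):=\frac{da}{\ell a},$$
and define
$$\Psi(m,w):=\int_{a_0/R}^{a_1/R}\big(1-\min\{L_\theta(m,w),A\}\big)\frac{d\theta}{\theta^2}.$$

We first express the log-likelihood through $\Psi$. Write $L_j:=L_{a/R}(m_j,w_j)$ and $y_j:=(\min\{L_j,A\}-1)/a\ge-1/2$. Then
$$\log\mathcal L_a\ge\sum_j(y_j-y_j^2).$$
The martingale identity gives $\mathbb EL_j=1$, and (3) gives $1-L_j\le am_j/R$. Hence
$$\sum_j\mathbb Ey_j^2\le\frac A{a^2}\sum_j\mathbb E|L_j-1|=\frac{2A}{a^2}\sum_j\mathbb E(1-L_j)_+\le\frac{2AM}{a_0R}=o(1).$$
Integrating against $\nu$ and substituting $\theta=a/R$ gives
$$\int\log\mathcal L_a\,d\nu(a)\ge-\frac1{R\ell}\sum_j\Psi(m_j,w_j)-o_{\Pr}(1).\tag{9}$$

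Next we bound the sum in (9). For a bounded stopping time $\tau$, we have $\mathbb EL_\theta(\tau,S_\tau)=1$. Lemma 5 then gives
$$\mathbb E\Psi(\tau,S_\tau)=\mathbb E\int_{a_0/R}^{a_1/R}\big(L_\theta(\tau,S_\tau)-A\big)_+\frac{d\theta}{\theta^2}\le c\,\mathbb E\tau.\tag{10}$$
Define $V(M,w):=\Psi(M,w)$ and, for $m<M$,
$$V(m,w):=\max\big\{\Psi(m,w),\ \mathbb EV(m+1,w+\xi)-c\big\}.$$
By backward induction, $V(0,0)$ is the maximum of $\mathbb E[\Psi(\tau,S_\tau)-c\tau]$ over stopping times $\tau\le M$. Thus $V(0,0)\le0$ by (10).

The function $\min\{L_\theta,A\}$ is $2A\sqrt\theta$-Lipschitz in $w$. It follows that $\Psi$, and by induction $V$, is $4A\sqrt{R/a_0}$-Lipschitz in $w$.

Follow the sum $\sum_jV(m_j,w_j)$ as the tester runs. Its initial value is at most $0$, and each query changes one term. Given the past, this change has mean at most $c$ and variance at most $16A^2R/a_0$. After $M$ queries,
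$$\sum_j\Psi(m_j,w_j)\le\sum_jV(m_j,w_j)\le cM+Z,$$
where $Z$ is a sum of martingale differences with $\mathbb EZ^2\le16A^2MR/a_0=o(R^2)$.

Substituting into (9), we obtain
$$\int\log\mathcal L_a\,d\nu(a)\ge-\frac{c\lambda_0}e-o_{\Pr}(1),$$
which contradicts Lemma 4. ∎

Theorem 1 now follows from Theorems 4, 5, 7 and 8.

# IV. Detection with O(K) queries

This chapter returns to the two points raised in [11]: the tolerable noise and the number of queries.

## 4.1 The tolerable noise level

*Proof of Theorem 2.* Parts (b) and (c) follow from Theorem 1, so we only prove (a).

With uniform queries, the squared moduli of the responses are iid. Their mean is $\sigma^2$ under $H_0$ and $\sigma^2+1/K$ under $H_1$. By (1), their second moment is at most $8/K+16\sigma^4$. Compare their average with $\sigma^2+1/(2K)$. Chebyshev's inequality gives $M_{\rm un}=O(K+\sigma^4K^2)$, which proves sufficiency.

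For necessity, suppose $M=O(K)$ and $\sigma^4K\to\infty$ along a subsequence. Let $x[k]=\zeta_k\sqrt N/K$ for $0\le k<K$, with independent uniform signs $\zeta_k$, and let $x$ vanish elsewhere. Then $x$ satisfies $H_1$. Given the queries $n_1,\dots,n_M$, the likelihood ratio of this mixture has second moment $\mathbb E\exp(\zeta^{\mathsf T}H\zeta')$ under $H_0$. Here $\zeta'$ is an independent copy of $\zeta$, and
$$H_{kl}:=\frac2{\sigma^2K^2}\sum_{i=1}^M\cos\frac{2\pi(k-l)n_i}N.$$
The summands are centered when $k\ne l$, so
$$\mathbb E\|H\|_F^2\le\frac{4(KM^2+K^2M)}{\sigma^4K^4}=o(1).$$

Since $\cosh t\le e^{t^2/2}$, replacing the signs by real standard Gaussians can only increase the second moment. When $\|H\|_F<1$, the second moment is therefore at most
$$\det(I-H^2)^{-1/2}\le(1-\|H\|_F^2)^{-1/2}.$$
So the total variation distance between the mixture and $H_0$ tends to zero. This is incompatible with $p+q<1$. ∎

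## 4.2 The number of queries at low noise

We need the following consequence of the main theorem of Nazarov [12]. There is an absolute constant $A_0$ such that, for every trigonometric polynomial $g$ with at most $K$ terms and every measurable $E\subseteq[0,1]$ with $|E|\ge1/2$,
$$\|g\|_{L^2[0,1]}\le A_0\,e^{A_0K(1-|E|)}\,\|g\|_{L^2(E)}.\tag{11}$$

*Proof of Theorem 3.* We begin with an observation. Suppose $g_1,\dots,g_J$ have disjoint supports, and a valid detector accepts each $g_j$ with probability at most $q'$. Choose $j$ uniformly, and run the detector on $0$ and on $g_j$ with the same randomness. The runs agree unless the first one queries $\operatorname{supp}g_j$, which has probability at most $M/J$. Hence
$$M\ge(1-p-q')J.\tag{12}$$

For (a), take the indicator functions of the $K$ residue classes modulo $K$. These are Fourier transforms of modulated Dirac combs that satisfy $H_1$, so (12) applies with $q'=q$.

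For (b), we may assume $M\le K$. Apply Lemma 6 with $D+2$ in place of $D$ and with the largest admissible $J$. This $J$ has order $K/\log K$, and $\beta\ge1/2$. For each $j$, we obtain a $K$-sparse $x_j$ with $\|Fx_j-b_j\|_\infty\le K^{-D-2}$. For large $K$, we have $\|x_j\|_2^2\ge N/K$, so $c_jx_j$ satisfies $H_1$ for some $c_j\in(0,1]$. By (4), the detector accepts $g_j:=c_jb_j$ with probability at most $q+o(1)$. Now apply (12).

For (c), let $x$ satisfy $H_1$. Since $N>(K^3)^K$, the pigeonhole principle gives a nonzero $a\in\mathbb Z_N$ and integers $d_k\equiv ak\pmod N$ with $|d_k|\le N/K^3$ for all $k\in\operatorname{supp}x$. Since $N$ is prime, $a$ is invertible and the $d_k$ are distinct. Define
$$g(t):=\frac1{\sqrt N}\sum_{k\in\operatorname{supp}x}x[k]e^{-2\pi id_kt}.$$
Then $g(n/N)=f[an]$, $\|g\|_{L^2[0,1]}=K^{-1/2}$, and $\|g'\|_\infty\le2\pi N/K^3$.

Let $E:=\{t:|g(t)|\le2K^{-3/4}\}$. Either $|E|<1/2$ or (11) applies, and in both cases $1-|E|=\Omega((\log K)/K)$. By the derivative bound, at least this proportion of the indices satisfies $|f[n]|>K^{-3/4}$.

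Make $\lceil CK/\log K\rceil$ uniform queries, and reject if some response has modulus greater than $K^{-3/4}/2$. For large $C$, one of these indices is queried with probability at least $1-q/2$. Since $\sigma\le1/K$, every noise term is smaller than the threshold with probability $1-o(1)$. The detector is therefore valid for large $K$. ∎

# V. Conclusions and future work

For Gaussian noise, we found the leading term in the optimal number of adaptive queries when $\sigma^2\log K\to\infty$, and of nonadaptive queries when $\sigma\log K\to\infty$. With $O(K)$ adaptive queries, the tolerable size of centered noise rises from order $1/K$ to order $1/\sqrt{\log K}$. Gaussian noise shows that it can rise no further.

Two questions remain. First, Theorems 1 and 3(a) determine the orders of $M_{\rm ad}$ and $M_{\rm na}$ for every $\sigma$ when $K$ divides $N$. For general $N$ and small $\sigma$, our bounds leave a gap. For example, we do not know whether Theorem 3(c) holds for primes of size polynomial in $K$. Second, the constants $1/e$ and $1/2$ were derived for complex Gaussian noise, and it would be useful to know their counterparts for other noise distributions.

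# Appendix A. Supporting material

The following lemma shows that the Fourier transforms of $K$-sparse signals can imitate arbitrary step functions with about $K/\log K$ steps.

**Lemma 6.** Fix $D\ge2$ and put $C_D:=102(D+1)$. Let $K$ be sufficiently large, $N\ge K$, and $1\le J\le K/(C_D\log K)$. There exist a set $S\subseteq\mathbb Z_N$ with $0\in S$ and $|S|\le K$, and disjointly supported functions $b_1,\dots,b_J:\mathbb Z_N\to[0,1]$, such that

(a) $\|b_j\|_2^2=\beta N/J$ for every $j$, where $1-\frac{C_DJ\log K}{2K}\le\beta\le1$;

(b) for every $u\in\mathbb C^J$, some $x$ supported in $S$ satisfies $\|Fx-\sum_ju_jb_j\|_\infty\le K^{-D}\|u\|_\infty$.

*Proof.* Put $r:=\lceil D\log K\rceil$, $h:=\lfloor K/(2r)\rfloor$ and $d:=\lceil2N/h\rceil$. Let $\kappa$ be the probability distribution on $\mathbb Z_N$ proportional to
$$\Big|\sum_{k=0}^{h-1}e^{2\pi ikn/N}\Big|^{2r}.$$
Then $F^{-1}\kappa$ is supported in $S:=\{k:|k|\le r(h-1)\}$, which has at most $K$ points.

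The sum inside the modulus has size at least $2h/\pi$ when $|n|\le N/(2h)$, and at most $h/4$ when $d\le|n|\le N/2$. Therefore
$$\sum_{d\le|n|\le N/2}\kappa[n]\le2h\Big(\frac\pi8\Big)^{2r}\le K\,6^{-r}\le K^{-D}.\tag{13}$$

Let $I_1,\dots,I_J$ be disjoint intervals of length $w:=\lfloor N/J\rfloor$. Obtain $I_j'$ by deleting $d$ points from each end of $I_j$, and define
$$b_j:=\mathbf 1_{I_j}\cdot(\kappa*\mathbf 1_{I_j'}),\qquad x:=F^{-1}\Big(\kappa*\sum_ju_j\mathbf 1_{I_j'}\Big).$$
Then $x$ is supported in $S$. Every point outside $I_j$ is farther than $d$ from $I_j'$, so (13) gives (b).

The $b_j$ are translates of one another. By (13), each is at least $1-K^{-D}$ on $w-4d$ points. Using $d\le3N/h$ and $h\ge K/(4r)$, we get
$$\beta\ge\frac{J(w-4d)}N(1-K^{-D})^2\ge1-\frac{51rJ}K.$$
Since $r\le(D+1)\log K$, this gives (a). ∎
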